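# The Price of Monotonicity in Short-Step Interior-Point Algorithms for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Improving the objective value in every iteration is compatible with the best worst-case iteration bounds for semidefinite programming. We ask what it costs on individual instances. The *price* of a barrier is the largest ratio, over all instances and interior starting points, between the lengths of a shortest monotone route and a shortest unrestricted route to a target value. Lengths are measured in the barrier metric, so they count short steps. For the maximum-determinant completion barrier of a connected chordal pattern with $n$ vertices and $m$ maximal cliques, the price is $\sqrt m$ up to factors logarithmic in $n$. For the dense log-determinant barrier it is $\Theta(\sqrt{\ln n})$. Over all barriers with parameter $\nu$, the largest price is $\Theta(\sqrt\nu)$; for the primal problem with a centered start it is $\Theta(\nu^{1/4})$. On one sparse family, a damped Newton method takes $O(\ln n)$ short steps, while every monotone short-step method with the same barrier and start takes $\Omega(n^{1/4})$.

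**Key words:** Semidefinite Programming, Interior-Point Methods, Monotonicity, Riemannian Distance, Chordal Graphs, Matrix Completion

**AMS Subject Classification:** 90C22, 90C51, 90C60, 05C50

## 1 Introduction

A restriction on an interior-point algorithm can be harmless in two senses:

- it preserves the worst-case iteration bound;
- it preserves, on each instance, the smallest possible number of iterations.

Monotonicity of the objective value is harmless in the first sense. For linear programming, see Anstreicher [2] and Mizuno, Todd and Tunçel [7]. For semidefinite programming (SDP), Kojima and Tunçel [6] gave an $O(\sqrt n\ln(1/\epsilon))$ algorithm that strictly improves both objective values in every iteration. Renegar and Sondjaja [12] gave a monotone algorithm with the same bound for hyperbolic programming.

Our question concerns the second sense: "How many steps can be saved by letting the objective value get worse for a while?" It resembles the comparison of diameter and monotone diameter for the simplex method [3]. We use the model of Nesterov and Todd [11], in which the length of a curve in the Hessian metric of the barrier counts the short steps needed to follow it.

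Two earlier results give upper bounds for centered starting points, because central paths are monotone. Nesterov and Todd [11] proved that the primal-dual central path is within a factor $\sqrt2$ of shortest. Nesterov and Nemirovski [10] obtained a factor of order $\nu^{1/4}$, up to additive terms, for primal central paths in bounded sets. These results do not compare the best monotone route with the best route from an arbitrary start, and we know of no earlier lower bound on that ratio.

We prove the following bounds on the price for the primal problem.

| Barrier | Starting point | Price |
|---|---|---|
| completion barrier, connected chordal pattern with $m$ maximal cliques | arbitrary | $\Omega(\sqrt m/\ln 2m)$ and $O(\sqrt{m\ln n})$ |
| the same, with cliques of bounded size | arbitrary | $\Theta(\sqrt n)$ |
| $-\ln\det$ on $n\times n$ matrices | arbitrary or centered | $\Theta(\sqrt{\ln n})$ |
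| worst barrier with parameter $\nu$ | arbitrary | $\Theta(\sqrt\nu)$ |
| worst barrier with parameter $\nu$ | centered | $\Theta(\nu^{1/4})$ |

The bounds for arbitrary starts also hold in the primal-dual setting of [6], where both objective values must improve.

The first row is the main result, and it holds for *every* connected chordal pattern. Kojima and Tunçel motivate monotonicity by very large relaxations on which only a few iterations are affordable. Such problems are often sparse, and completion methods [1, 4] were designed for them. Our result shows that the completion barrier has shortcuts which save a polynomial factor and which no monotone short-step algorithm can use.

Section 2 defines the price and proves general upper bounds. Section 3 treats chordal patterns. Section 4 treats centered starts, and shows that a damped Newton method takes one of the shortcuts.

## 2 Notation, Definitions and General Bounds

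Let $K$ be a pointed closed convex cone with nonempty interior. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, with conjugate barrier $F_*$ for $K^*$. Consider
$$
(P)\quad \min\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\in K\},\qquad
(D)\quad \max\{b^Ty:\ \mathcal A^*y+s=c,\ s\in K^*\}.
$$
As in [6], we assume that both problems have interior feasible solutions and that neither objective is constant on its feasible region. The optimal value is $\zeta^*$.

In our examples we parametrize the affine space $\{\mathcal Ax=b\}$. It always meets $\operatorname{int}K$ and misses the origin, and the objective is nonconstant with bounded feasible level sets. These properties imply the assumptions.

Write $\|h\|_x:=D^2F(x)[h,h]^{1/2}$. A Lipschitz curve $x(\cdot)$ has length $\int\|\dot x\|_x$. Let $\rho$ be the resulting distance on $\operatorname{int}K$, and let $\operatorname{len}[x,y]$ be the length of a line segment. We use the following standard facts [8, 9, 11]:
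$$
\|y-x\|_x\le e^{\rho(x,y)}-1,\qquad |DF(x)[h]|\le\sqrt\nu\,\|h\|_x,\qquad DF(x)[z-x]\le\nu\quad(z\in K), \tag{1}
$$
$$
r:=\|y-x\|_x<1\quad\Longrightarrow\quad y\in\operatorname{int}K,\quad \operatorname{len}[x,y]\le-\ln(1-r). \tag{2}
$$

**Definition 2.1** *An instance consists of a problem $(P)$, an interior feasible point $x^0$, and a target $\zeta\in(\zeta^*,\langle c,x^0\rangle)$. A route is a curve of interior feasible points from $x^0$ to a point of value at most $\zeta$. It is monotone if the objective strictly decreases along it. Let $\ell$ and $\ell^\downarrow$ be the infimal lengths of routes and of monotone routes. The price of $F$ is*
$$
\pi(F):=\sup\ \ell^\downarrow/\ell,
$$
*taken over all instances. The centered price $\pi_c(F)$ is the supremum over those instances in which $x^0$ minimizes $F+\eta\langle c,\cdot\rangle$ on the feasible region for some $\eta\ge0$.*

Call a step $x\to x+h$ *short* if $\|h\|_x\le1/2$. By (1) and (2), the least number of feasible short steps that reach the target lies between $\ell/\ln2$ and $1+\ell/\ln(3/2)$. The same holds for strictly improving short steps, with $\ell^\downarrow$ in place of $\ell$. Our lower bounds on $\ell^\downarrow$ use only that the objective never increases.

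Define the primal-dual price $\pi_{pd}(F)$ in the same way, using the barrier $F(x)+F_*(s)$, an arbitrary interior feasible starting pair, and a target $\langle x,s\rangle\le\epsilon$. Here a monotone route must strictly improve both objectives.

**Lemma 2.1** $\pi_{pd}(F)=\max\{\pi(F),\pi(F_*)\}$.

**Proof.** Let $\pi$ be the maximum and let $\delta>0$. A primal-dual route whose components have lengths $\ell_1,\ell_2$ has length at least $(\ell_1^2+\ell_2^2)^{1/2}$. Replace component $i$ by a monotone curve of length at most $\pi\ell_i+\delta$ whose final value is at least as good. If that component did not improve its objective, any very short monotone curve will do. Traversing both new curves at constant speed and letting $\delta\to0$ gives $\pi_{pd}\le\pi$.

Conversely, take an instance of $(P)$. Some route of length at most $\ell+\delta$ ends at a value $\zeta'<\zeta$. Choose an interior dual solution $s^0$ whose value is within $\zeta-\zeta'$ of $\zeta^*$, and put $\epsilon:=\zeta-\zeta^*$. With $s$ fixed at $s^0$, this route reaches a gap of at most $\epsilon$. Every monotone primal-dual route must reach primal value $\zeta$, so it has length at least $\ell^\downarrow$. Hence $\pi_{pd}(F)\ge\pi(F)$. The argument for $F_*$ is symmetric. □

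The segment from $x^0$ to the end of any route is a monotone route. To bound the price from above, it therefore suffices to compare $\operatorname{len}[x,y]$ with $\rho(x,y)$. The second estimate below adapts to segments the Cauchy–Schwarz argument behind the exponent $1/4$ in [10].

**Theorem 2.1** $\pi(F)\le4\sqrt\nu$ *and* $\pi_c(F)\le3\nu^{1/4}$.

**Proof.** Let $y$ be the end of a route from $x=x^0$. Put $R:=\rho(x,y)$ and $\phi(t):=F(x+t(y-x))$, so that $\operatorname{len}[x,y]=\int_0^1\sqrt{\phi''}$.

If $R\le1/2$, then (1) and (2) give $\operatorname{len}[x,y]\le-\ln(2-e^R)\le3R$. Assume $R\ge1/2$.

Let $\delta:=1/(e^R-1)$. By (1) and (2), $x+t(y-x)\in K$ for $-\delta\le t\le1+\delta$. Define $w$ on $[0,1]$ by
$$
\frac1{w(t)}=\frac1{t+\delta}+\frac1{1+\delta-t}.
$$
Then $|w'|\le1$ and $\int_0^11/w=2R$. The last inequality of (1) gives $|\phi'|\le\nu/w$. Integration by parts yields $\int_0^1w\phi''\le2\nu+2\nu R$. By Cauchy–Schwarz,
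$$
\operatorname{len}[x,y]^2\le4\nu R(R+1)\le12\nu R^2 .
$$

If $x$ is centered, then $\phi'(0)=\eta\langle c,x-y\rangle\ge0$. Hence
$$
\int_0^1(1-t)\phi''(t)\,dt=\phi(1)-\phi(0)-\phi'(0)\le\sqrt\nu R .
$$
Split the segment at $t=1-e^{-R}/2$. Apply Cauchy–Schwarz to the first part, and (2) at $y$ to the second. This gives
$$
\operatorname{len}[x,y]\le\nu^{1/4}\sqrt{R(R+\ln2)}+\ln2\le3\nu^{1/4}R .\qquad\square
$$

For the log-determinant barrier, segments are much closer to shortest. The order $\sqrt{\ln n}$ for a comparison of this kind appears in the work of Sharon and Kuhnle [13] on natural gradient descent. We claim no novelty for the next lemma and prove it for completeness.

**Lemma 2.2** *For $F=-\ln\det$ on $n\times n$ positive definite matrices,*
$$
\operatorname{len}[X,Y]\le\sqrt{2+\tfrac12\ln n}\ \rho(X,Y).
$$

**Proof.** By congruence, assume $X=I$ and $Y=\operatorname{Diag}(e^{\Delta_i})$. Then $\rho(X,Y)=\|\Delta\|_2$ [11]. Parametrize the segment by $t=p(\tau):=e^\tau/(1+e^\tau)$. We have
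$$
\frac d{d\tau}\ln(1-t+te^{\Delta_i})=\int_0^{\Delta_i}p'(\tau+r)\,dr .
$$
Let $n(r)$ count the indices $i$ for which $r$ lies between $0$ and $\Delta_i$. Since $\int p'=1$, Minkowski's inequality gives $\operatorname{len}[X,Y]\le\int\sqrt{n(r)}\,dr$.

The integral over $r>0$ equals $\sum_j(\sqrt j-\sqrt{j-1})\Delta_{(j)}$, where $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$ are the positive entries. The integral over $r<0$ has the analogous form. Since $\sum_{j\le n}(\sqrt j-\sqrt{j-1})^2\le1+\frac14\ln n$, Cauchy–Schwarz completes the proof. □

**Remark 2.1** If the starting *pair* lies on the primal-dual central path and has gap $g$, the primal-dual ratio is at most $\sqrt2$, by the argument of [11]. The central path reaches gap $\epsilon$ with length $\sqrt\nu\ln(g/\epsilon)$. Along any route, the $\sqrt{2\nu}$-Lipschitz function $F+F_*$ must grow by at least $\nu\ln(g/\epsilon)$. A large price therefore requires an uncentered start, or that steps are counted on one side only.

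## 3 The Price of a Chordal Sparsity Pattern

We recall some facts from [1, 5, 14]. Let $G$ be a connected chordal graph with $n\ge2$ vertices. It has $m\le n$ maximal cliques. They are the nodes of a *clique tree*, in which the nodes containing any given vertex form a subtree. Each tree edge has a nonempty *separator*, the intersection of its two ends. Below, $\sum_C$ runs over the nodes, and $\sum_S$ runs over the $m-1$ separators, with multiplicity.

Let $K_G$ be the cone of partial symmetric matrices, specified on the diagonal and on the edges of $G$, that have a positive semidefinite completion. The *completion barrier* is minus the logarithm of the largest determinant of such a completion:
$$
F_G(X)=-\sum_C\ln\det X_C+\sum_S\ln\det X_S . \tag{3}
$$
Here $X_J$ is the principal submatrix indexed by $J$. This barrier has parameter $n$. Up to a constant, its conjugate is $-\ln\det$ on the positive definite matrices with sparsity pattern $G$.

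Root the tree, and number the vertices in order of first appearance as the nodes are visited from the top down. If $i$ first appears in $C$, let $J_i$ consist of the earlier vertices of $C$. Then (3) becomes
$$
F_G=-\sum_i\ln d_i,\qquad d_i(X):=\frac{\det X_{J_i\cup\{i\}}}{\det X_{J_i}} . \tag{4}
$$
Each $d_i$ is a Schur complement, so it is concave. Consequently,
$$
\|Z\|_X^2\ \ge\ \sum_i\big(D\ln d_i(X)[Z]\big)^2 . \tag{5}
$$

**Lemma 3.1** $\pi(F_G)\le\sqrt{m(2+\ln n)}$.

**Proof.** Let $\|Z_C\|_{X_C}$ be the local norm of $-\ln\det$ on the block $C$. The separator terms in (3) are concave, so $\|Z\|_X^2\le\sum_C\|Z_C\|^2_{X_C}$. Rooting the tree at $C$ in (4) shows that $F_G+\ln\det X_C$ is convex, so $\|Z_C\|_{X_C}\le\|Z\|_X$.

Thus the linear map $X\mapsto\bigoplus_CX_C$ multiplies the length of every curve by a factor between $1$ and $\sqrt m$. Its values are matrices of order at most $n^2$. Apply Lemma 2.2. □

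A star with $k$ leaves shows where the lower bound comes from. Put $t$ on the central diagonal entry, $t+\delta$ on the other diagonal entries, and $u$ on the edges. The barrier is
$$
-\ln t-k\ln(\delta+t-u^2/t).
$$
The second term is constant on the rays $u=\pm t$. So one can travel cheaply from $(1,-1)$ to $(1,1)$ by passing near the origin, whereas the segment has length of order $\sqrt k\ln(1/\delta)$. A suitable objective makes the retreat to the origin non-monotone. The next definition isolates what is needed to do this in other graphs.

**Definition 3.1** *Let $H$ be a connected chordal graph on a vertex set $W$, with a clique tree. Let $N\subseteq\mathbb R^W$ be a subspace, and let $v,w\in\mathbb R^W$. Write $N_J$ for the vectors of $N$ supported in $J$, and $r(J)$ for the rank of $z\mapsto(v^Tz,w^Tz)$ on $N_J$. For $q>0$, we call $(N,v,w)$ a $q$-split of $H$ if*

*(a) neither $v$ nor $w$ is orthogonal to $N_J$, for any node or separator $J$;*

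*(b) $\sum_Cr(C)-\sum_Sr(S)\ge q+1$.*

**Lemma 3.2** *If a connected induced subgraph $H\ne G$ has a $q$-split, then $\pi(F_G)\ge\frac12\sqrt q$.*

**Proof.** Let $\delta\downarrow0$ and $L:=\ln(1/\delta)$. Constants in $O(\cdot)$ may depend on $G$ and on the split. Let $B$ be the orthogonal projector onto $N^\perp$, and put
$$
M(t,u):=B+t\,vv^T+u\,ww^T .
$$
Define $X(t,u)$ to agree with $M(t,u)+\delta I$ on $H$. Give one vertex outside $H$ the diagonal entry $2-t-u$. Set all remaining diagonal entries to $1$ and all remaining specified entries to $0$. By Fischer's determinant inequality,
$$
F_G(X(t,u))=F_H(M(t,u)+\delta I)-\ln(2-t-u).
$$
On this affine space, minimize $-t-2u$, starting from $(1,0)$, with target $-3$.

By (a) and (b), some node $C$ has $r(C)=2$. Test $X_C$ on vectors of $N_C$ with $(v^Tz,w^Tz)=(1,0)$ and $(0,1)$. This shows that feasible points satisfy $t,u\ge-O(\delta)$, and that $X(t,u)$ never vanishes. The feasible region is therefore bounded. Also $\zeta^*\le-4$, so we have an instance.

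*A short route.* Follow the segments $(1,0)\to(0,0)\to(0,3/2)$. On the first segment, for each node or separator $J$, the determinant of $X_J$ is proportional to $t+\delta_J$, where
$$
1/\delta_J=v_J^T(B_J+\delta I)^{-1}v_J .
$$
Since $\ker B_J=N_J$, condition (a) implies that $\delta_J/\delta$ has a finite positive limit. There is one more node than there are separators. Hence the squared speed is
$$
\sum_C\frac1{(t+\delta_C)^2}-\sum_S\frac1{(t+\delta_S)^2}+O(1)
=\frac1{(t+\delta)^2}\left(1+O\Big(\frac\delta{t+\delta}\Big)\right)+O(1).
$$
The speed is at most $(t+\delta)^{-1}+O(\delta(t+\delta)^{-2})+O(1)$, so the first segment has length at most $L+O(1)$. The same argument with $w$ applies to the second segment. Thus $\ell\le2L+O(1)$.

*Monotone routes.* When $t+2u=3$, the constraint $t+u<2$ forces $u>t$. A monotone route therefore passes through a point $(t,t)$ with $1/3\le t\le1$.

At $(1,0)$, and uniformly at these points $(t,t)$, every clique $J$ of $H$ satisfies
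$$
\ln\det(M_J+\delta I)=-L\dim\ker M_J+O(1).
$$
So between the two points, each $\ln d_i$ in (4) for $H$ changes by $e_iL+O(1)$, where $e_i$ is an *integer*. For a node or separator $J$, the kernel has dimension $\dim N_J-1$ at $(1,0)$ and $\dim N_J-r(J)$ at $(t,t)$. Comparing (3) and (4), we get
$$
\sum_ie_i^2\ \ge\ \sum_ie_i=\sum_C(r(C)-1)-\sum_S(r(S)-1)\ \ge\ q .
$$
By (5), $\ell^\downarrow\ge\sqrt q\,L-O(1)$. Now let $\delta\to0$. □

It remains to find large splits. Let $\alpha(H)$ denote the independence number of $H$.

**Lemma 3.3** *A connected chordal graph $H$ with at least two vertices has an $\alpha(H)$-split.*

**Proof.** Let $I$ be a maximum independent set. Take $N=\mathbb R^W$, $v=\mathbf 1$ and $w=\mathbf 1-2\cdot\mathbf 1_I$. Condition (a) is clear. Every maximal clique has at least two vertices, of which at most one lies in $I$. Hence $r(C)=1+|C\cap I|$. Also $r(S)\le1+|S\cap I|$. Each vertex lies in exactly one more node than separators, and (b) follows. □

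This does not suffice. For example, a band of half-width about $n/2$ has about $n/2$ maximal cliques but bounded independence number. The next lemma covers all graphs. Its pruning step is the one that defines the Horton–Strahler order of a tree.

**Lemma 3.4** *Let $H$ be connected and chordal with $m\ge2$ maximal cliques, and let $\kappa:=\lceil\log_2m\rceil+6$. Then some connected induced subgraph of $H$ has an $m/(10\kappa^2)$-split.*

**Proof.** Put $\alpha:=\alpha(H)$. By Lemma 3.3, we may assume $\alpha<m/(10\kappa^2)$.

Root a clique tree $T$. For each node $C$, choose a vertex $a_C\in C$ that is not in its parent; for the root, choose any of its vertices. Then $C$ is the top node containing $a_C$, so these vertices are distinct. If $a_C$ and $a_D$ are adjacent, then one of the two nodes, say $D$, is an ancestor of the other, and $a_D\in C$. Greedy coloring from the top down gives the following bound.

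> $(*)$ If each node $C$ of a family $\mathcal C$ contains $a_D$ for at most $k$ proper ancestors $D\in\mathcal C$, then $|\mathcal C|\le(k+1)\alpha$.

*Step 1: pruning.* Call a tree edge *thin* if its separator has fewer than $\kappa$ vertices. Deleting the thin edges divides $T$ into *parts*, which themselves form a rooted tree.

Prune this tree of parts in rounds. In each round, remove simultaneously every part such that it and all its current descendants have at most one child. Each leaf of the remaining tree had at least two children, so the number of leaves at least halves. Hence there are at most $\log_2m+1\le\kappa$ rounds.

In some round, the removed parts contain at least $m/\kappa$ nodes. Call these nodes *candidates*. Let $T'$ be the subtree of $T$ present at the start of that round. It is a clique tree of the connected subgraph $H'$ induced by the union of its nodes. From now on we work in $T'$.

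Let $U_0$ be the union of the separators of the thin edges of $T'$. If a vertex of $U_0$ occurs in a part, the subtree property puts it in the separator of a thin edge incident with that part. A part consisting of candidates is incident with at most two thin edges. Therefore
$$
\text{fewer than $2\kappa$ vertices of $U_0$ occur in any part consisting of candidates.} \tag{6}
$$

*Step 2: discarding candidates.* By $(*)$ with $k=0$, the tree $T'$ has at most $\alpha$ leaves. So at most $2\alpha$ candidates fail to have exactly one child. Discard them.

For each other candidate $C$, choose $b_C\in C$ outside its child. Then $b_C$ lies in no proper descendant of $C$. In particular, the vertices $b_C$ are distinct along any chain of ancestors. Discard three further classes.

(i) *Candidates with $a_C=b_C$.* There are at most $\alpha$, by $(*)$ with $k=0$.

(ii) *Candidates with $a_C\in U_0$.* There are at most $2\kappa\alpha$, by (6) and $(*)$.

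(iii) *Candidates with $a_C\notin U_0$ and $b_C\in U_0$.* Suppose that $C$ and a proper ancestor $D$ are in this class, with $a_D\in C$. Since $a_D\notin U_0$, no thin edge lies between them, so they belong to the same part. For fixed $C$, the vertices $b_D$ of these ancestors are distinct elements of $U_0$ in that part. By (6) and $(*)$, the class has at most $2\kappa\alpha$ members.

The number $g$ of surviving candidates thus satisfies
$$
g\ \ge\ m/\kappa-(4\kappa+3)\alpha\ \ge\ m/(2\kappa).
$$
For each survivor, $a_C$ and $b_C$ are distinct and lie outside $U_0$.

*Step 3: random selection.* Independently place each vertex of $H'$ outside $U_0$ in one of three sets $U_1,V_1,V_2$, with probabilities $1/2,1/4,1/4$. Put $U:=U_0\cup U_1$. *Select* a survivor $C$ if $a_C\in V_1$ and $b_C\in V_2$. This has probability $1/16$.

Every thin separator meets $U$. Any other separator misses $U$ with probability at most $2^{-\kappa}$. So all separators meet $U$ except with probability at most $1/64$. Since $g/16-g/64\ge g/32$, there is an outcome in which all separators meet $U$ and the number of selected nodes is at least
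$$
\frac g{32}\ \ge\ \frac m{64\kappa}\ \ge\ \frac m{10\kappa^2}.
$$

*Step 4: the split.* Let $N$ be spanned by the unit vectors $\mathbf e_i$ for $i\in U$ and the vectors $\mathbf e_{a_C}+\mathbf e_{b_C}$ for selected $C$. Put
$$
v:=\mathbf 1_U+\mathbf 1_{V_1},\qquad w:=\mathbf 1_U-\mathbf 1_{V_1}.
$$
The tree $T'$ has an edge, so every node and every separator meets $U$. This gives (a). It also gives $r(C)=2$ for selected $C$, since both $(1,1)$ and $(1,-1)$ occur as values of $(v^Tz,w^Tz)$ on $N_C$.

Let $S$ be the separator between a node $E$ and its parent, and let $z\in N_S$. Write $\beta_C$ for the coefficient of $\mathbf e_{a_C}+\mathbf e_{b_C}$ in $z$, so that $z_{a_C}=\beta_C$. If $\beta_C\ne0$, then $a_C\in S$, so $C$ is a proper ancestor of $E$. All such nodes lie on one chain, and their vertices $b_C$ are distinct. For any such $C$ we would have $z_{b_C}=\beta_C\ne0$, and hence $b_C\in E$, which is impossible.

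Thus $z$ is supported in $U$, and $r(S)=1$. The sum in (b) is therefore at least one plus the number of selected nodes. □

**Theorem 3.1** *Let $G$ be a connected chordal graph with $n\ge2$ vertices, $m$ maximal cliques and independence number $\alpha$. Then*
$$
\max\left\{\frac{\sqrt{m-1}}{7(\log_2m+7)},\ \frac{\sqrt{\alpha-1}}2\right\}\ \le\ \pi(F_G)\ \le\ \min\left\{\sqrt{m(2+\ln n)},\ 4\sqrt n\right\}.
$$
*The same bounds hold for $\pi_{pd}(F_G)$.*

**Proof.** The upper bounds are Lemma 3.1 and Theorem 2.1.

Delete a simplicial vertex of $G$, that is, a vertex whose neighbors form a clique. The remaining graph is connected and chordal. It has $m-1$ or $m$ maximal cliques, and independence number at least $\alpha-1$. Lemmas 3.2 and 3.4 give the first lower bound when $m\ge3$. Lemmas 3.2 and 3.3 give the second when $\alpha\ge3$. In the remaining cases the respective bound follows from $\pi\ge1$.

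The conjugate barrier is, up to a constant, a restriction of $-\ln\det$ to a subspace. Restriction preserves the lengths of segments and cannot decrease distances. By Lemma 2.2, the price of the conjugate is at most $\sqrt{2+\frac12\ln n}$. Now apply Lemma 2.1. □

**Corollary 3.1** *If $G$ is connected and chordal, and its cliques have at most $\omega$ vertices, then*
$$
\tfrac12\sqrt{n/\omega-1}\ \le\ \pi(F_G)\ \le\ 4\sqrt n .
$$
*The supremum of $\pi(F)$, and that of $\pi_{pd}(F)$, over barriers with parameter at most $\nu$ is $\Theta(\sqrt\nu)$.*

**Proof.** Such a graph is $\omega$-colorable, so $\alpha\ge n/\omega$. For the last claim, take $G$ to be a tree, and use Theorem 2.1 and Lemma 2.1 for the upper bound. □

## 4 Centered Starting Points and Newton's Method

We first treat $m=1$. The result shows that the factor $\sqrt{\ln n}$ in Theorem 3.1 cannot be dropped.

**Theorem 4.1** *For $F=-\ln\det$ on matrices of order $n\ge16$,*
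$$
\tfrac1{14}\sqrt{\lfloor\log_4n\rfloor-1}\ \le\ \pi_c(F)\ \le\ \pi(F)=\pi_{pd}(F)\ \le\ \sqrt{2+\tfrac12\ln n}.
$$

**Proof.** By Lemmas 2.1 and 2.2, only the first inequality needs proof. Put $p:=\lfloor\log_4n\rfloor-1$ and $\delta:=e^{-L}$, with $L\to\infty$. Constants may depend on $n$. Let $\xi_j(a):=a+e^{-L/2^j}$, and consider
$$
\min\ z+\delta a\quad\text{subject to}\quad 0\le a\le1,\quad |x_j-\xi_j(a)|\le z,\quad x_j\ge0\quad(1\le j\le p),
$$
where $x_j\ge0$ is repeated $4^j$ times. There are at most $4^{p+1}\le n$ inequalities. Place their slacks on the diagonal of a diagonal matrix, padded with ones. The optimal value is $0$. Take the target $2\delta^2$, and start at the centered point $X^0$ with $\eta=1/\delta$.

For every feasible $Y$, the optimality condition at $X^0$ gives
$$
\sum_iY_{ii}/X^0_{ii}=n+\langle c,Y-X^0\rangle/\delta .
$$
Taking $Y$ optimal shows that the starting value is at most $n\delta$.

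Now let $Y$ be the point $a=1/2$, $z=\delta$, $x_j=\xi_j(1/2)$. The identity gives $X^0_{ii}\ge Y_{ii}/(n+2)$. The bound $z\le n\delta$ at $X^0$ gives $X^0_{ii}=O(Y_{ii})$. Thus $\operatorname{len}[X^0,Y]=O(1)$, and the starting value of $a$ is bounded away from zero.

From $Y$, make four moves.

1. Raise $z$ to $4$. The length is $\sqrt{2p}\,L+O(1)$.
2. Move $(\ln x_j)_j$ linearly to $(\ln\xi_j(\delta))_j$. The length is $\sqrt p\,L+O(1)$.
3. Lower $a$ to $\delta$. The length is $L+O(1)$.
4. Lower $z$ to $\delta^2$. The length is $2\sqrt{2p}\,L+O(1)$.

In moves 2 and 3, the slacks $z\pm(x_j-\xi_j(a))$ vary monotonically within $[2,6]$, so they contribute $O(1)$. Hence $\ell\le7\sqrt p\,L+O(1)$.

On a monotone route, $z\le n\delta$ throughout, and therefore
$$
\ln x_j=\max\{\ln a,\,-L/2^j\}+O(1).
$$
The route ends with $a\le2\delta$. Between the first times at which $\ln a$ equals $-L/2^{j+1}$ and $-L/2^j$, the $4^j$ copies of $x_j$ force a length of at least $L/2-O(1)$. These $p$ time intervals do not overlap, so $\ell^\downarrow\ge pL/2-O(1)$. □

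For other barriers, the centered price can be polynomial.

**Theorem 4.2** *For every sufficiently large integer $\nu$, some barrier with parameter $\nu$ has $\pi_c(F)=\Omega(\nu^{1/4})$. For the star $G$ on $n$ vertices, $\pi_c(F_G)=\Omega(n^{1/4}/\ln n)$. In both cases the starting point can be the analytic center.*

**Proof.** Let $k$ be large. Put $\theta:=u/t$ and $\omega:=\sqrt k+t\,\psi(\theta)$, and consider
$$
F(t,u)=-k\ln\omega-\ln t-\ln u-\ln(3-t-u), \tag{7}
$$
where either $\psi(\theta)=-(1-\theta)^2$ or $\psi(\theta)=\ln\theta+1-\theta$.

With the first choice, (7) is a restriction of $F_G$ for the star on $k+3$ vertices. The center has diagonal entry $t$. There are $k$ leaves with diagonal entry $\sqrt k$ and edge entry $t-u$. The other two leaves have diagonal entries $u$ and $3-t-u$, and edge entries $0$.

With the second choice, (7) is the restriction to $s_i=\sqrt k+t-u$ and $s_0=3-t-u$ of
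$$
\widehat F=-\sum_{i=1}^k\ln(s_i+\xi)-\ln t-\ln u-\ln s_0,\qquad \xi:=t\ln(u/t).
$$
This is a $(k+3)$-logarithmically homogeneous barrier on its domain. We verify self-concordance by the compatibility calculation of [9, Chapter 5]. For a given direction, let $p_1,p_2,p_3$ be the logarithmic derivatives of $t,u,s_0$. Then
$$
D^2\xi=-t(p_1-p_2)^2,\qquad D^3\xi=-(p_1+2p_2)D^2\xi .
$$
Put $\beta:=\|(D\ln(s_i+\xi))_{i\ge1}\|_2$, $\gamma:=\|p\|_2$ and $\tau:=-\sum_{i\ge1}D^2\xi/(s_i+\xi)\ge0$. Normalize the direction so that $D^2\widehat F=\beta^2+\gamma^2+\tau=1$. Then
$$
|D^3\widehat F|\le2\beta^3+2\gamma^3+3\tau(\beta+\gamma)=(\beta+\gamma)\big(3-(\beta+\gamma)^2\big)\le2 .
$$

For both choices, $\psi\le\psi(1)=0$, so the analytic center of (7) is $(1,1)$. Start there and maximize $t$, with target $\bar t:=3/(1+2/k)$.

*A short route.* Follow the ray $\theta=1$ down to $t=k^{-1/2}$. Then lower $u$ until $\theta=1/k$. Finally, follow that ray up to $t=\bar t$.

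On $[1/k,1]$ we have $|\psi|\le\ln k$, $|\theta\psi'|\le1$ and $|\theta^2\psi''|\le2$. Thus $\omega\ge\sqrt k-3\ln k\ge\sqrt k/2$ along the route. We bound the contributions to the length separately.

- Each of $t$, $u$ and $3-t-u$ is monotone on each leg and lies in $[k^{-3/2},3]$. These terms contribute $O(\ln k)$.
- On each ray, $\omega$ is affine. The first term of (7) contributes $\sqrt k$ times the change in $\ln\omega$, which gives at most $6\ln k$.
- On the middle leg, parametrized by $\ln u$, the first term has squared speed at most $kt^2/\omega^2+2kt/\omega\le8$.

Hence $\ell=O(\ln k)$.

*Monotone routes.* Such a route keeps $t\ge1$ and ends with $\theta<2/k$. Since $\omega\le\sqrt k$, its squared speed is at least
$$
-k\,D^2\omega/\omega\ \ge\ \sqrt k\,|\psi''(\theta)|\,\dot\theta^2 .
$$
Therefore $\ell^\downarrow\ge k^{1/4}\int_{2/k}^1|\psi''|^{1/2}$. The integral is at least $1$ for the first choice, and equals $\ln(k/2)$ for the second. □

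The shortcuts so far were constructed by hand. We finish with one that a standard algorithm finds. For a self-concordant function $\Phi$ with Newton decrement $\lambda$, consider the damped Newton step
$$
h=-\frac1{1+2\lambda}\,(\Phi'')^{-1}\Phi' . \tag{8}
$$
Its local norm is $\|h\|=\lambda/(1+2\lambda)$, so it is short. Also $D\Phi[h]=-\lambda\|h\|$. The standard bound [8]
$$
\Phi(x+h)\le\Phi(x)+D\Phi[h]-\|h\|-\ln(1-\|h\|)
$$
shows that the step decreases $\Phi$ by at least $\lambda\|h\|/2$.

Take the star on $k+3$ vertices, with central diagonal entry $t$. Give $k$ leaves the diagonal entry $\sqrt k$ and the edge entry $u$. Give the other two leaves the diagonal entries $1-t\pm u$ and edge entries $0$. The barrier is
$$
F=-k\ln(\sqrt k-u^2/t)-\ln t-\ln(1-t-u)-\ln(1-t+u).
$$
We maximize $t$, whose optimal value is $1$, starting from $(t,u)=(1/4,1/4)$.

**Theorem 4.3** *On this instance, with $k\ge2$, the steps (8) for $\Phi=F-32t$ reach $t\ge7/8$ in $O(\ln k)$ iterations. Every sequence of feasible short steps that never decreases $t$ needs at least $k^{1/4}/2$ iterations.*

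**Proof.** Put $f:=\sqrt k\,u^2/t$ and $g(f):=-k\ln(1-f/k)$. After dropping a constant, $\Phi=g(f)+\Psi$, where $\Psi$ consists of the last three logarithms and the term $-32t$.

Along a curve with $t\ge1/4$, the squared speed is at least $D^2f=2\sqrt k\,t\,\dot\theta^2\ge\frac12\sqrt k\,\dot\theta^2$, where $\theta=u/t$. To reach the target, $\theta$ must move from $1$ to below $1/7$. The length is therefore at least $6k^{1/4}/(7\sqrt2)$. Each short step has length at most $\ln2$, which proves the second claim.

For the first claim, suppose that the current point satisfies
$$
0<t,u\le1/4,\qquad 10^5\le f\le\sqrt k/4 .
$$
Then $1\le g'\le4/3$ and $g''f^2\le1/9$. For every direction $d$,
$$
|D\Psi[d]|\le(\sqrt3+8)\|d\|\le10\|d\| .
$$
The radial direction $d=(t,u)$ has $Df[d]=f$, $D^2f[d,d]=0$ and $\|d\|^2\le1/9+3\le4$. Hence $\lambda\ge g'f/2-10\ge g'f/3$. In particular, $2/5\le\|h\|\le1/2$.

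Write $h=\beta(t,u)+\gamma(0,u)$. Then $Df[h]=f(\beta+2\gamma)$ and $D^2f[h,h]=2f\gamma^2$. From $\|h\|\le1/2$ and $D\Phi[h]=-\lambda\|h\|$ we obtain
$$
\beta^2+2f\gamma^2\le\tfrac14,\qquad g'f(\beta+2\gamma)\le-\tfrac2{15}g'f+5 .
$$
It follows that $|\gamma|\le0.002$ and $-1/2\le\beta\le-1/8$. So $t$ and $u$ decrease and stay positive, and $f$ is multiplied by
$$
(1+\beta+\gamma)^2/(1+\beta)\le0.9 .
$$

Initially $f=\sqrt k/4$. After $O(\ln k)$ steps, we therefore have $f<10^5$, $0<u\le1/4$ and $k^{-O(1)}\le t\le1/4$. At that point $\Phi=O(\ln k)$, while $\Phi\ge-32$ everywhere.

The minimizer $x^*$ of $\Phi$ has $u=0$ and $t>15/16$. As long as $t<7/8$, we thus have $\|x-x^*\|_x\ge1/16$. The standard bound $\|x-x^*\|_x\le\lambda/(1-\lambda)$, valid for $\lambda<1$ [8], gives $\lambda\ge1/17$. Each such step decreases $\Phi$ by an absolute constant. Hence another $O(\ln k)$ steps suffice. □

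## 5 Concluding Remarks

The cost of monotonicity on individual instances depends strongly on the barrier. With the dense log-determinant barrier, any sequence of short steps can be replaced by a monotone one that is longer by a factor $O(\sqrt{\ln n})$. With a completion barrier, the worst factor is governed by the number of maximal cliques. For connected patterns with bounded cliques, it is the entire factor $\sqrt n$ of the usual iteration bound.

These results concern short steps. The lower bounds do not apply to algorithms that move far outside the Dikin ellipsoid in one iteration. The upper bounds compare routes and do not account for the work of finding them.

Two gaps remain. The bounds in Theorem 3.1 differ by logarithmic factors for general patterns. Also, we have determined the centered price of completion barriers only for complete graphs and, up to a logarithm, for stars. We do not know whether it is $m^{1/4}$, up to logarithmic factors, for every connected chordal pattern.
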